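\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{tho}{Theorem}[section]
\newtheorem{lemm}[tho]{Lemma}
\theoremstyle{definition}
\newtheorem{de}{Definition}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\CS}{\mathcal{C}}
\newcommand{\IC}{\mathcal{IC}}
\newcommand{\UC}{\mathcal{UC}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\imp}{\Rightarrow}
\newcommand{\ent}{\vdash_{\CS}}
\newcommand{\seq}{\longrightarrow}
\newcommand{\Res}{\mathit{res}}
\newcommand{\elab}{\mathit{elab}}
\newcommand{\inst}{\mathit{inst}}
\newcommand{\bx}{\mathbin{\Box}}
\newcommand{\tr}[1]{\langle #1\rangle}

\title{Uniform Proofs and Goal Solving in \emph{HH}($\CS$)\\
by Residual Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scheme \emph{HH}($\CS$) of Leach, Nieva and Rodr\'{\i}guez-Artalejo
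extends hereditary Harrop formulas with the constraints of a system $\CS$.
In this paper we give a short proof of its main theorems. Unfolding a goal
until no program predicate is left produces a constraint, called a residue,
and we show that a sequent is provable exactly when its constraints entail
a residue of its goal. The existence of uniform proofs, the equivalence of
the two calculi of the scheme and the soundness of goal solving follow for
every constraint system, without permuting inferences. Completeness of goal
solving follows for the systems that satisfy independence of premise, which
include all those based on classical logic. This hypothesis is missing from
the original completeness theorem, although its proof uses it. We show that
it is necessary, and we give a decidable constraint system for which
completeness fails.

\medskip
\noindent\textbf{keywords:} hereditary Harrop formulas, constraint logic
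programming, uniform proofs, answer constraints, independence of premise.
\end{abstract}

\section{Introduction}\label{Intro}

A logic can serve as a programming language when its proofs can be found by
following the structure of the goal. Miller, Nadathur, Pfenning and Scedrov
\cite{MNPS} called such proofs \emph{uniform}, and showed that they suffice
for hereditary Harrop formulas (\emph{HH}). Constraint Logic Programming
(\emph{CLP}) \cite{JL} extends Horn clauses in another direction, by putting
a constraint solver in the place of unification.

The two ideas were joined by Leach, Nieva and Rodr\'{\i}guez-Artalejo
\cite{LNR} in the scheme \emph{HH}($\CS$). They introduced a sequent calculus
$\IC$, a backchaining calculus $\UC$ and a goal solving procedure, and
related them by four theorems: $\IC$-provable sequents have uniform proofs,
$\IC$ and $\UC$ are equivalent, the procedure is sound, and the procedure is
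complete. Their argument rests on a proof transformation that treats each of
three left rules against each of eight forms of goal, while rebuilding the
constraints that describe witnesses and controlling the size of the proof.
The equivalence needs a restricted cut elimination in addition. Soundness
and completeness are then obtained from two separate invariants, the second
with a multiset ordering.

The purpose of this paper is to replace these arguments by a single
description of provability. Consider the \emph{disc example} of \cite{LNR},
over the system $\mathcal R$ of the real numbers:
\[
\Delta=\{\forall u\forall v\,(u^2+v^2\le 1\imp \mathit{disc}(u,v))\},
\qquad
G\equiv\forall y\,(y^2\le 1/2\imp \mathit{disc}(x,y)).
\]
If we unfold the atom of $G$ where it stands, we obtain the constraint
\[
\forall y\,\bigl(y^2\le 1/2\imp
\exists u\exists v\,(u\approx x\wedge v\approx y\wedge u^2+v^2\le 1)\bigr),
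\]
which is equivalent to the expected answer $x^2\le 1/2$. We call a constraint
obtained in this way a \emph{residue} of $G$. Forming a residue involves
choosing clauses and disjuncts, but no witnesses and no entailments. Our
central result is that $G$ is provable from $\Delta$ and a set of constraints
$\Gamma$ if and only if $\Gamma$ entails some residue of $G$.

This gives the first three theorems (\cite{LNR}, Th.~4.6, 4.8 and 5.3) for
every constraint system. The fourth (\cite{LNR}, Th.~5.5) is false in the
generality in which it is stated. Constraint systems are only required to
obey intuitionistic rules, whereas the procedure moves existential
quantifiers out of implications. We prove that completeness holds for $\CS$
\emph{if and only if} $\CS$ validates this step, known as independence of
premise. Every system based on classical logic does so, and this includes
the systems $\mathcal H$, $\mathcal{CFT}$ and $\mathcal R$ of \cite{LNR}.

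The ingredients have a history. Recording the side conditions of a proof in
one quantified formula is the residuation technique of Pfenning \cite{Pf};
see also \cite{Cer,Rue}. Interpreting a sequent proof over varying programs
is in the spirit of Miller's Kripke-like models \cite{Mil}. Our contribution
is to show that, used together, they remove the proof transformations from
the theory of \emph{HH}($\CS$) and determine the exact scope of its
completeness theorem.

Section~\ref{Exampl} illustrates residues by two examples, and
Section~\ref{Syntax} fixes the syntax. Section~\ref{Prove} proves the
existence of uniform proofs and the equivalence of the calculi.
Section~\ref{Solve} deals with goal solving. Section~\ref{Concl} compares the
argument with earlier work. One syntactic lemma is checked in the Appendix.
From \cite{LNR} we take definitions and examples, but no results.

\section{Examples}\label{Exampl}

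The first example shows why no inferences have to be permuted. The second
shows the role of the choices made in forming a residue.

\begin{ex}[A clause instantiated too early]\label{root}
Over $\mathcal R$, take $\Delta=\{\forall x\,(x^2\approx 2\imp r(x))\}$ and
$G\equiv\exists z\,r(z)$, as in \cite{LNR}. A non-uniform proof may first
instantiate the clause with a new variable $y$ subject to $y^2\approx 2$,
and only then treat $\exists z$. To exchange these two steps, one must
rewrite the constraint that describes $z$, because it may mention $y$.

Look instead at the residue
$R\equiv\exists z\exists x\,(x\approx z\wedge x^2\approx 2)$, formed with the
\emph{original} program. The part of the proof that follows the instantiation
will yield $y^2\approx 2\vdash_{\mathcal R}R$. Since $y$ does not occur in
$R$ and $\vdash_{\mathcal R}\exists y\,(y^2\approx 2)$, we get
$\vdash_{\mathcal R}R$. A uniform proof can then be read off from $R$.
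\hfill$\Box$
\end{ex}

\begin{ex}[Several residues]
Maher \cite{Mah} considers the program
$\{p(a,b),\ \forall u\,(u\not\approx a\imp p(u,b))\}$ over the Herbrand system
$\mathcal H$. Up to equivalence, $p(x,y)$ has the two residues
$x\approx a\wedge y\approx b$ and $x\not\approx a\wedge y\approx b$. The
constraint $y\approx b$ entails their disjunction but neither of them.
Accordingly, $p(x,y)$ is not provable from $y\approx b$ in
\emph{HH}($\mathcal H$), as was observed in \cite{LNR}. \hfill$\Box$
\end{ex}

\section{Constraints, Clauses and Goals}\label{Syntax}

A \emph{constraint system} $\CS$ consists of a set $\mathcal L_{\CS}$ of
formulas, the \emph{constraints}, and an entailment relation $\ent$, subject
to the conditions of \cite{LNR}:
\begin{enumerate}
\item[i)] $\mathcal L_{\CS}$ contains $\top$, $\bot$ and the equations
$t\approx t'$ of a fixed signature. It is closed under substitution and
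under $\wedge,\imp,\exists,\forall$.
\item[ii)] Entailment is compact, and $\Gamma\ent C$ implies
$\Gamma\sigma\ent C\sigma$ for each substitution $\sigma$.
\item[iii)] Entailment obeys the rules of intuitionistic logic for
$\wedge,\imp,\exists,\forall$ and $\approx$ (the structural rules and
$\ent\top$ being understood).
\end{enumerate}
The letters $C,R,S$ denote constraints, and $\Gamma$ denotes a finite set of
them. A constraint is \emph{satisfiable} if its existential closure is
entailed by the empty set. By iii), whatever a satisfiable constraint entails
is satisfiable, and $C\ent C'$ implies $\Pi C\ent\Pi C'$ for every quantifier
prefix $\Pi$. A system is \emph{effective} if its finite entailments are
decidable. This is assumed in \cite{LNR}, but our proofs do not need it.

\emph{Atoms} $A$ are formed from terms and a nonempty set of predicate symbols
foreign to $\CS$. The notation $A\approx A'$ presupposes that both atoms have
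the same predicate symbol. It stands for the conjunction of the equations
between their arguments, which is $\top$ if there are none.

\begin{de}
\emph{Clauses} $D$ and \emph{goals} $G$ are given by
\begin{align*}
D&::=A\mid D_1\wedge D_2\mid G\imp A\mid\forall x D,\\
G&::=A\mid C\mid G_1\wedge G_2\mid G_1\vee G_2\mid D\imp G\mid C\imp G
\mid\exists xG\mid\forall xG.
\end{align*}
A \emph{program}, written $\Delta$ or $P$, is a finite set of clauses.
\end{de}

Formulas that differ only in the names of bound variables are identified,
and $\equiv$ denotes identity of formulas. The grammar allows $C_1\wedge C_2$,
for instance, to be read as a constraint or as a compound goal, and we admit
both readings. We understand the constraint language in the ordinary way: a
formula with main symbol $\wedge,\imp,\exists$ or $\forall$ is a constraint
exactly when its immediate subformulas are. The same applies to $\vee$ if the
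language has disjunction, in which case $\vee$ obeys its introduction rules.

\begin{de}
The \emph{elaboration} of a clause is defined by
\[
\begin{array}{ll}
\elab(A)=\{\top\imp A\},&
\elab(D_1\wedge D_2)=\elab(D_1)\cup\elab(D_2),\\[1mm]
\elab(G\imp A)=\{G\imp A\},\quad&
\elab(\forall xD)=\{\forall xF\mid F\in\elab(D)\}.
\end{array}
\]
Its members have the form $\forall\bar x\,(G\imp A)$, where $\bar x$ is a
possibly empty list of distinct variables. The set $\inst(D)$ consists of all
their instances $(G\imp A)[\bar t/\bar x]$. Both notations extend to programs
by taking unions. An \emph{unfolding} of an atom $A$ in $\Delta$ is a goal
\[
\exists\bar x\,((A'\approx A)\wedge G'),
\]
where $\forall\bar x\,(G'\imp A')\in\elab(\Delta)$ and no variable of $\bar x$
is free in $A$.
\end{de}

Elaboration commutes with substitution. In particular,
$\inst(D[y/x])\subseteq\inst(\forall xD)$.

\section{Proof Systems}\label{Prove}

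In this section $\CS$ is an arbitrary constraint system. We recall the two
calculi, define residues, and translate between proofs and residues in both
directions.

\subsection{The calculi $\IC$ and $\UC$}

Sequents have the form $\Delta;\Gamma\seq G$. The two calculi share the
following \emph{right rules}:
\begin{gather*}
\frac{\Gamma\ent C}{\Delta;\Gamma\seq C}\,(C_R)\qquad
\frac{\Delta;\Gamma\seq G_1\quad\Delta;\Gamma\seq G_2}
     {\Delta;\Gamma\seq G_1\wedge G_2}\,(\wedge_R)\qquad
\frac{\Delta;\Gamma\seq G_i}{\Delta;\Gamma\seq G_1\vee G_2}\,(\vee_R)\\[2mm]
\frac{\Delta,D;\Gamma\seq G}{\Delta;\Gamma\seq D\imp G}\,(\imp_R)\qquad
\frac{\Delta;\Gamma,C\seq G}{\Delta;\Gamma\seq C\imp G}\,({\imp}C_R)\\[2mm]
\frac{\Delta;\Gamma,C\seq G[y/x]\quad\Gamma\ent\exists yC}
     {\Delta;\Gamma\seq\exists xG}\,(\exists_R)\qquad
\frac{\Delta;\Gamma\seq G[y/x]}{\Delta;\Gamma\seq\forall xG}\,(\forall_R)
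\end{gather*}
The calculus $\IC$ has, in addition, one axiom and three \emph{left rules}:
\begin{gather*}
\frac{\Gamma\ent A\approx A'}{\Delta,A;\Gamma\seq A'}\,(\mathit{Atom})\qquad
\frac{\Delta,D_1,D_2;\Gamma\seq G}
     {\Delta,D_1\wedge D_2;\Gamma\seq G}\,(\wedge_L)\\[2mm]
\frac{\Delta;\Gamma\seq G_1\quad\Delta,A;\Gamma\seq G}
     {\Delta,G_1\imp A;\Gamma\seq G}\,(\imp_L)\qquad
\frac{\Delta,D[y/x];\Gamma,C\seq G\quad\Gamma\ent\exists yC}
     {\Delta,\forall xD;\Gamma\seq G}\,(\forall_L)
\end{gather*}
The calculus $\UC$ has instead the single rule
\[
\frac{\Delta;\Gamma\seq U}{\Delta;\Gamma\seq A}\,(\mathit{Clause}),
\qquad U\text{ an unfolding of $A$ in }\Delta.
\]
The \emph{eigenvariable} $y$ of a quantifier rule must not be free in the
conclusion. As in \cite{LNR}, programs are sets, so the principal clause of a
left rule may be kept in the premises. Provability is written $\vdash_{\IC}$
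and $\vdash_{\UC}$.

\begin{de}
An $\IC$-proof is \emph{uniform} if its left rules are applied only to
sequents whose goal is an atom.
\end{de}

In such a proof, a goal that is neither an atom nor a constraint is always
obtained by the right rule for its main symbol, as goal-directed search
requires.

\subsection{Residues}

\begin{de}\label{resdef}
The sets $\Res(\Delta,G)$ of \emph{residues} are the least sets of
constraints closed under the following rules:
\[
\begin{array}{rr@{\;\in\;}ll}
\text{i)}&R_1\wedge R_2&\Res(\Delta,G_1\wedge G_2)&
 \text{if }R_i\in\Res(\Delta,G_i)\text{ for }i=1\text{ and }2;\\
\text{ii)}&R&\Res(\Delta,G_1\vee G_2)&
 \text{if }R\in\Res(\Delta,G_i)\text{ for }i=1\text{ or }2;\\
\text{iii)}&R&\Res(\Delta,D\imp G)&
 \text{if }R\in\Res(\Delta\cup\{D\},G);\\
\text{iv)}&C\imp R&\Res(\Delta,C\imp G)&
 \text{if }R\in\Res(\Delta,G);\\
\text{v)}&\exists yR&\Res(\Delta,\exists xG)&
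 \text{if }R\in\Res(\Delta,G[y/x]);\\
\text{vi)}&\forall yR&\Res(\Delta,\forall xG)&
 \text{if }R\in\Res(\Delta,G[y/x]);\\
\text{vii)}&C&\Res(\Delta,C);&\\
\text{viii)}&R&\Res(\Delta,A)&
 \text{if }R\in\Res(\Delta,U),\ U\text{ an unfolding of $A$ in }\Delta.
\end{array}
\]
In v) and vi), the eigenvariable $y$ is free neither in $\Delta$ nor in the
quantified goal. We write
\[
\Delta;\Gamma\Vdash G\quad\text{ when }\quad
\Gamma\ent R\text{ for some }R\in\Res(\Delta,G).
\]
\end{de}

The \emph{size} of a proof, or of a derivation of a residue, is its number of
rule applications. All our rules are invariant under permutations of the
variables. Hence the eigenvariable of a last inference can be exchanged for
any variable not free in its conclusion, with no change of size. We use this
freely. The other facts that we need about residues are purely syntactic, and
are verified in the Appendix.

\begin{lemm}\label{basic}
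Residues have the following properties.
\begin{enumerate}
\item Each free variable of $R\in\Res(\Delta,G)$ is free in $\Delta$ or in $G$.
\item If $R\in\Res(\Delta,G)$ and $\Delta\subseteq\Delta'$, then
$R\in\Res(\Delta',G)$, by a derivation of the same size.
\item Each member of $\Res(\Delta\sigma,G\sigma)$ is $R\sigma$ for some
$R\in\Res(\Delta,G)$.
\item If $\bar x$ is not free in $\Delta$, each member of
$\Res(\Delta,\exists\bar x((A'\approx A)\wedge G))$ is
$\exists\bar x((A'\approx A)\wedge R)$, where $R\in\Res(\Delta,G)$ has a
derivation of no greater size.
\end{enumerate}
\end{lemm}

By item 2, $\Delta;\Gamma\Vdash G$ persists when $\Delta$ and $\Gamma$ grow.
The next two lemmas give further closure properties of $\Vdash$.

\begin{lemm}\label{closure}
Every rule of $\UC$ is valid when $\seq$ is read as $\Vdash$.
\end{lemm}
\begin{proof}
For $(C_R)$, $(\vee_R)$, $(\imp_R)$ and $(\mathit{Clause})$ this is rule
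vii), ii), iii) and viii), respectively. For $(\wedge_R)$, $({\imp}C_R)$ and
$(\forall_R)$, use rule i), iv) or vi), together with the introduction rule of
$\ent$ for the same symbol. For $(\exists_R)$, let $\Gamma,C\ent R$ with
$R\in\Res(\Delta,G[y/x])$. Then $\Gamma,C\ent\exists yR$. Since
$\Gamma\ent\exists yC$ and $y$ is not free in $\Gamma$, we get
$\Gamma\ent\exists yR$, and rule v) applies.
\end{proof}

\begin{lemm}[Backchaining]\label{back}
If $(G\imp A)\in\inst(P)$, $P;\Gamma\Vdash G$ and $\Gamma\ent A\approx A'$,
then $P;\Gamma\Vdash A'$.
\end{lemm}
\begin{proof}
Write $G\imp A$ as $(G_0\imp A_0)\sigma$, where
$\forall\bar x(G_0\imp A_0)\in\elab(P)$, $\sigma=[\bar t/\bar x]$ and the
variables $\bar x$ are new. Since $P\sigma=P$, Lemma~\ref{basic}(3) gives
$R_0\in\Res(P,G_0)$ with $\Gamma\ent R_0\sigma$. Thus
$\Gamma\ent((A_0\approx A')\wedge R_0)\sigma$, and so
$\Gamma\ent\exists\bar x((A_0\approx A')\wedge R_0)$. This constraint belongs
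to $\Res(P,A')$, by rules vii), i), v) and viii).
\end{proof}

\subsection{Uniform proofs}

Read upwards, a left rule adds to the program either pieces of a clause, or
the head of a clause whose body has been proved. The idea is to form residues
with a program $P$ that omits these additions, as in Example~\ref{root}.

\begin{de}
The pair $P;\Gamma$ \emph{covers} $\Delta$ if each $D\in\Delta$ satisfies one
of the following conditions:
\begin{enumerate}
\item[(a)] $\inst(D)\subseteq\inst(P)$.
\item[(b)] $D$ is an atom, and $P;\Gamma\Vdash G$ for some $G$ with
$(G\imp D)\in\inst(P)$.
\end{enumerate}
\end{de}

Covering persists when $P$ and $\Gamma$ grow, and $\Delta;\Gamma$ always
covers $\Delta$. An atom that satisfies (a) also satisfies (b), with
$G\equiv\top$.

\begin{lemm}[From Proofs to Residues]\label{main}
If $\Delta;\Gamma\vdash_{\IC}G$ and $P;\Gamma$ covers $\Delta$, then
$P;\Gamma\Vdash G$.
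\end{lemm}
\begin{proof}
By induction on the size of the proof, for all $P$ at once. We distinguish
cases by the last rule, whose eigenvariable, if it has one, we take not free
in $P$.
\begin{description}
\item[Right rules.] Apply the induction hypothesis to each premise sequent,
with the same $P$, and conclude by Lemma~\ref{closure}. The one exception is
$(\imp_R)$, whose premise has the program $\Delta\cup\{D\}$. There we apply
the induction hypothesis with $P\cup\{D\}$, and conclude in the same way.

\item[$(\mathit{Atom})$.] The atom taken from $\Delta$ satisfies (b), so
Lemma~\ref{back} applies.

\item[$(\wedge_L)$.] The clause $D_1\wedge D_2$ satisfies (a), hence so do
$D_1$ and $D_2$. The induction hypothesis gives the result.

\item[$(\imp_L)$.] The clause $G_1\imp A$ satisfies (a), so it belongs to
$\inst(P)$. The induction hypothesis for the first premise gives
$P;\Gamma\Vdash G_1$. Therefore $A$ satisfies (b), and the induction
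hypothesis for the second premise gives the result.

\item[$(\forall_L)$.] The clause $\forall xD$ satisfies (a), hence so does
$D[y/x]$. By the induction hypothesis, $\Gamma,C\ent R$ for some
$R\in\Res(P,G)$. The variable $y$ is not free in $\Gamma$, $P$ or $G$, and by
Lemma~\ref{basic}(1) it is not free in $R$. So $\Gamma\ent\exists yC$ yields
$\Gamma\ent R$.\qedhere
\end{description}
\end{proof}

In the opposite direction, a residue supplies the constraints that the
quantifier rules ask for.

\begin{lemm}[From Residues to Proofs]\label{build}
If $R\in\Res(\Delta,G)$ and $\Gamma\ent R$, then $\Delta;\Gamma\seq G$ has
both a $\UC$-proof and a uniform $\IC$-proof.
\end{lemm}
\begin{proof}
By induction on the size of the derivation of $R$, for all $\Delta$, $G$ and
$\Gamma$. Unless the last rule is viii), both proofs end with the
corresponding right rule, and the induction hypothesis supplies its premises:
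\begin{itemize}
\item In i), $\Gamma$ entails $R_1$ and $R_2$. In ii) and iii) the residue
does not change. In vii), $(C_R)$ applies directly.
\item In iv), $R\equiv C\imp R_1$, so $\Gamma,C\ent R_1$.
\item In v), $R\equiv\exists yR_1$ with $y$ new. Use $(\exists_R)$ with
$R_1$ itself as the constraint $C$; we have $\Gamma\ent\exists yR_1$ and
$\Gamma,R_1\ent R_1$.
\item In vi), $R\equiv\forall yR_1$ with $y$ new, so $\Gamma\ent R_1$.
\end{itemize}

In case viii), $G$ is an atom $A$, and the $\UC$-proof is obtained from the
induction hypothesis by $(\mathit{Clause})$. It remains to build the
$\IC$-proof. By Lemma~\ref{basic}(4),
\[
R\equiv\exists x_1\ldots\exists x_n((A'\approx A)\wedge R'),
\]
where $\forall x_1\ldots\forall x_n(G'\imp A')\in\elab(D)$ for some
$D\in\Delta$, the $x_i$ are new, and $R'\in\Res(\Delta,G')$ has a smaller
derivation than $R$. Put
\[
C_i\equiv\exists x_{i+1}\ldots\exists x_n((A'\approx A)\wedge R')
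\qquad(0\le i\le n),
\]
so that $C_0\equiv R$ and $\exists x_iC_i\equiv C_{i-1}$.

Working upwards from $\Delta;\Gamma\seq A$, decompose $D$ along the path that
produces this member of $\elab(D)$, always keeping the principal clause. Use
$(\wedge_L)$ at each conjunction, and use $(\forall_L)$ with eigenvariable
$x_i$ and constraint $C_i$ at the $i$-th quantifier. At that point $x_i$ is
not free in the sequent, and $\Gamma,C_1,\ldots,C_{i-1}\ent\exists x_iC_i$, as
the rule requires. We arrive at a sequent $\Delta';\Gamma'\seq A$ in which
$\Gamma'\ent(A'\approx A)\wedge R'$, and $\Delta'\supseteq\Delta$ contains
$A'$ or $G'\imp A'$.

In the first case, finish with $(\mathit{Atom})$. In the second, apply
$(\imp_L)$. Its premise $\Delta',A';\Gamma'\seq A$ holds by
$(\mathit{Atom})$, and its premise $\Delta';\Gamma'\seq G'$ has a uniform
proof by Lemma~\ref{basic}(2) and the induction hypothesis. All the left rules
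that we have added have the atomic goal $A$, so the proof is uniform.
\end{proof}

We can now state the main theorem, which contains Th.~4.6 and Th.~4.8 of
\cite{LNR}.

\begin{tho}[Uniform Proofs and Equivalence]\label{unif}
For any constraint system and any sequent $\Delta;\Gamma\seq G$, the following
are equivalent:
\begin{enumerate}
\item The sequent has an $\IC$-proof.
\item The sequent has a uniform $\IC$-proof.
\item The sequent has a $\UC$-proof.
\item $\Gamma\ent R$ for some $R\in\Res(\Delta,G)$.
\end{enumerate}
\end{tho}
\begin{proof}
Item 1 implies 4 by Lemma~\ref{main} with $P=\Delta$, and 3 implies 4 by
Lemma~\ref{closure}. Item 4 implies 2 and 3 by Lemma~\ref{build}. Finally, 2
is a special case of 1.
\end{proof}

\section{The Goal Solving Procedure}\label{Solve}

We now recall the procedure of \cite{LNR}. As we shall see, it derives a
residue one rule at a time, and moves the quantifiers to the front as it goes.

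\begin{de}
Fix a finite set $V$ of variables. A \emph{state} $\Pi[S\bx\Gs]$ consists of
a prefix $\Pi$ that quantifies distinct variables outside $V$, a constraint
$S$, and a finite multiset $\Gs$ of triples $\tr{\Delta,C,G}$. A
\emph{transformation} selects one triple $\tr{\Delta,C,G}$ and replaces it as
follows:
\[
\begin{array}{rlll}
&\text{form of }G&\text{new triples}&\text{other changes}\\\hline
\text{i)}&G_1\wedge G_2&\tr{\Delta,C,G_1},\ \tr{\Delta,C,G_2}&\\
\text{ii)}&G_1\vee G_2&\tr{\Delta,C,G_i},\ i=1\text{ or }2&\\
\text{iii)}&D\imp G_1&\tr{\Delta\cup\{D\},C,G_1}&\\
\text{iv)}&C'\imp G_1&\tr{\Delta,C\wedge C',G_1}&\\
\text{v)}&\exists xG_1&\tr{\Delta,C,G_1[w/x]}&
  \Pi\text{ becomes }\Pi\exists w\\
\text{vi)}&\forall xG_1&\tr{\Delta,C,G_1[w/x]}&
  \Pi\text{ becomes }\Pi\forall w\\
\text{vii)}&C'&\text{none}&S\text{ becomes }S\wedge(C\imp C')\\
\text{viii)}&A&\tr{\Delta,C,U}&
\end{array}
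\]
Here $w$ occurs neither in $\Pi$ nor in $V$, and $U$ is an unfolding of $A$ in
$\Delta$. Transformation vii) is subject to the \emph{test} that
$\Pi(S\wedge(C\imp C'))$ be satisfiable.

A \emph{resolution} of $G$ from $\Delta$ is a sequence of transformations
leading from the \emph{initial state} $[\top\bx\tr{\Delta,\top,G}]$ to a
\emph{final state} $\Pi[S\bx\emptyset]$, where $V$ is the set of free
variables of $\Delta$ and $G$. Its \emph{answer constraint} is $\Pi S$.
\end{de}

In an initial state, the free variables of $S$ and $\Gs$ lie in $V$ or in
$\Pi$, and every transformation preserves this property. We consider only
states that have it. In particular, the variable $w$ above is never free in
$S$ or $\Gs$.

\begin{de}
Let $\St\equiv\Pi[S\bx\tr{\Delta_1,C_1,G_1},\ldots,\tr{\Delta_m,C_m,G_m}]$.
A \emph{residue of $\St$} is a constraint
\[
\Pi\bigl(S\wedge(C_1\imp R_1)\wedge\ldots\wedge(C_m\imp R_m)\bigr),
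\]
given together with derivations of $R_j\in\Res(\Delta_j,G_j)$, $1\le j\le m$.
Its \emph{size} is the sum of the sizes of these derivations.
\end{de}

Every residue of $\St$ entails $\Pi S$. The only residue of a final state is
its answer constraint, and only final states have a residue of size $0$. The
residues of the initial state are, up to equivalence, the members of
$\Res(\Delta,G)$.

\begin{de}
A constraint system satisfies \emph{independence of premise} if
\begin{equation}
C'\imp\exists xC\ \ent\ \exists x(C'\imp C)\tag{IP}
\end{equation}
for all constraints $C$, $C'$ such that $x$ is not free in $C'$.
\end{de}

This law is classically valid, so it holds whenever $\ent$ is classical
consequence from a set of axioms. The next lemma serves for both soundness
and completeness. By a \emph{move} we mean a transformation in which the test
of vii) is waived.

\begin{lemm}[One Step]\label{step}
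Let $\St$ be a state.
\begin{enumerate}
\item If a move leads from $\St$ to $\St'$, then every residue $K'$ of $\St'$
entails some residue $K$ of $\St$.
\item Assume \textup{(IP)}. Let $K$ be a residue of $\St$ of size $k$, and
select any triple of $\St$. Then some move on this triple leads to a state
with a residue $K'$ of size $k-1$ such that $K\ent K'$.
\end{enumerate}
\end{lemm}
\begin{proof}
Let $\tr{\Delta,C,G}$ be the selected triple. The programs and goals that a
move puts in its place are those in the premises of the rule of
Definition~\ref{resdef} with the same number; in v) and vi) we take $w$ as the
eigenvariable. For item 1, we obtain $K$ from $K'$ by applying that rule. For
item 2, we make the move that matches the last rule in the derivation given
for $G$, and we obtain $K'$ by deleting that rule. This lowers the size by
one.

It remains to compare $K$ with $K'$. In cases ii), iii), vii) and viii) they
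differ at most in the order and grouping of conjuncts. In the other cases, let
$T$ be the conjunction of $S$ with the implications contributed by the
unselected triples. Again up to order and grouping, we have:
\[
\begin{array}{rll}
&K&K'\\\hline
\text{i)}&\Pi(T\wedge(C\imp R_1\wedge R_2))&
          \Pi(T\wedge(C\imp R_1)\wedge(C\imp R_2))\\
\text{iv)}&\Pi(T\wedge(C\imp(C'\imp R_1)))\quad&
          \Pi(T\wedge(C\wedge C'\imp R_1))\\
\text{v)}&\Pi(T\wedge(C\imp\exists wR_1))&
          \Pi\exists w(T\wedge(C\imp R_1))\\
\text{vi)}&\Pi(T\wedge(C\imp\forall wR_1))&
          \Pi\forall w(T\wedge(C\imp R_1))
\end{array}
\]
The variable $w$ is not free in $C$, and by Lemma~\ref{basic}(1) it is not
free in $T$. So in each row both $K'\ent K$ and $K\ent K'$ hold by
intuitionistic logic, with the single exception of $K\ent K'$ in row v). That
entailment follows from (IP).
\end{proof}

\subsection{Soundness}

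\begin{tho}[Soundness]\label{sound}
For any constraint system, if a resolution of $G$ from $\Delta$ has answer
constraint $R$, then $R$ is satisfiable and $\Delta;R\vdash_{\UC}G$.
\end{tho}
\begin{proof}
The last transformation must be vii), since no other one reduces the number of
triples. Its test says that $R$ is satisfiable. Applying Lemma~\ref{step}(1)
backwards along the resolution, we find that $R$ entails a residue of the
initial state, and hence a member of $\Res(\Delta,G)$. Now use
Theorem~\ref{unif}.
\end{proof}

\subsection{Completeness}

\begin{tho}[Completeness]\label{compl}
Let $\CS$ satisfy \textup{(IP)}. If $R_0$ is satisfiable and
$\Delta;R_0\vdash_{\UC}G$, then some resolution of $G$ from $\Delta$ has an
answer constraint $R$ with $R_0\ent R$. Moreover, the triple to be transformed
may be selected arbitrarily at each step.
\end{tho}
\begin{proof}
By Theorem~\ref{unif}, $R_0$ entails a residue of the initial state, of size
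$k$ say. Applying Lemma~\ref{step}(2) $k$ times, we reach a final state by
moves, and every state $\Pi[S\bx\Gs]$ on the way has a residue entailed by
$R_0$. Hence $R_0\ent\Pi S$ for each of these states. Since $R_0$ is
satisfiable, all the tests succeed, and the moves form a resolution. At the
final state, $R_0\ent\Pi S$ is the required entailment.
\end{proof}

Theorem 5.5 of \cite{LNR} is stated without (IP). The law enters its proof in
the existential case of their Lemma 5.4, where
$R\ent\exists w(R\wedge(C\imp C_1))$ is inferred from $R,C\ent\exists wC_1$.
We finish by showing that no proof could avoid it.

\begin{tho}[Necessity of (IP)]\label{nec}
Let $\CS$ be a constraint system. Suppose that, whenever
$\Delta;\top\vdash_{\UC}G$, some resolution of $G$ from $\Delta$ has an answer
constraint entailed by $\top$. Then $\CS$ satisfies \textup{(IP)}.
\end{tho}
\begin{proof}
Given $C$ and $x$, choose an atom $A$ in which $x$ does not occur, and put
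\[
\Delta=\{A\},\qquad G\equiv(\exists xC)\imp\exists x(C\wedge A),\qquad
W\equiv\exists w((\exists xC)\imp C[w/x]),
\]
with $w$ new. The residue
$(\exists xC)\imp\exists x(C\wedge((A\approx A)\wedge\top))$ of $G$ is
entailed by $\top$, so $\Delta;\top\vdash_{\UC}G$ by Theorem~\ref{unif}.

We claim that, in any constraint system, every answer constraint for $G$
entails $W$. Neither $G$ nor $\exists x(C\wedge A)$ is a constraint, so every
resolution begins with iv) and v), and reaches
\[
\exists w\,[\top\bx\tr{\Delta,\ \top\wedge\exists xC,\ C[w/x]\wedge A}].
\]
By Lemma~\ref{step}(1), its answer entails a residue of this state. Such a
residue is equivalent to $\exists w((\exists xC)\imp R_1\wedge R_2)$, with
$R_1\in\Res(\Delta,C[w/x])$ and $R_2\in\Res(\Delta,A)$. A residue of a
constraint entails that constraint, by induction on its derivation, in which
iii) and viii) cannot occur. So $R_1\ent C[w/x]$, and the claim follows.

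The hypothesis now gives $\ent W$. If $C'\imp\exists xC$ holds, with $x$ not
free in $C'$, then any witness $w$ of $W$ satisfies $C'\imp C[w/x]$. This
proves (IP).
\end{proof}

\begin{ex}[An effective system for which completeness fails]\label{counter}
We adapt the usual Kripke countermodel to independence of premise. Let the
signature consist of one constant $a$, and let the constraints be generated
from $\top$, $\bot$ and equations by $\wedge,\imp,\exists,\forall$. Take two
worlds $0\le1$, with domains $\{a\}$ and $\{a,b\}$, and interpret $\approx$ as
identity. For finite $\Gamma$, let $\Gamma\ent C$ mean that every world that
forces $\Gamma$ under an assignment into its domain also forces $C$ under that
assignment. Extend this to infinite sets through their finite subsets. The
result is a constraint system, since Kripke semantics respects substitution
and the intuitionistic rules. It is effective because the model is finite.

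Take $C\equiv(x\approx a\imp\bot)$, and let $\Delta$, $G$ and $W$ be as in the
last proof. World $1$ forces $\exists xC$ but not $C[a/x]$. As $a$ is the only
possible witness at world $0$, that world does not force the closed formula
$W$. Thus $W$ is not satisfiable. An answer constraint for $G$ would entail
$W$, and would be satisfiable by Theorem~\ref{sound}. Therefore $G$ has no
resolution from $\Delta$ at all, although $\Delta;\top\vdash_{\UC}G$.
\hfill$\Box$
\end{ex}

\section{Conclusions and Related Work}\label{Concl}

We have reduced provability in \emph{HH}($\CS$) to the entailment of a
residue. In comparison with \cite{LNR}, each left rule is treated once,
whatever the goal may be. Sequent proofs are never transformed, apart from
renaming eigenvariables, so the size-preserving lemmas on substitution,
strengthening and existential quantification are not needed, and neither is
the cut for elaborated clauses. The two invariants for goal solving become
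the two directions of one table, and the multiset ordering becomes a counter.
The table also shows where (IP) is used. By Theorems~\ref{compl}
and~\ref{nec}, we obtain completeness for exactly those constraint systems
for which it is true.

The closest antecedents of residues that we know are the residual formulas by
which Pfenning \cite{Pf} postpones unification in proof search, Cervesato's
compilation of clauses into goals with explicit equations \cite{Cer}, and
R\"ummer's sequent calculus with quantified arithmetic constraints \cite{Rue}.
Lemma~\ref{basic}(3) plays the part of the lifting lemma of resolution.
Lemma~\ref{main} follows the pattern of a soundness proof for a model whose
worlds are programs \cite{Mil}. For \emph{HH}($\CS$) itself, declarative
semantics were given by Garc\'{\i}a-D\'{\i}az and Nieva \cite{GN}. Leach and
Nieva \cite{LN} extended the scheme to higher order, and Lipton and Nieva
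\cite{LiN} gave a Kripke semantics for that extension. We are not aware of an
earlier derivation of the theorems of \cite{LNR} from residues, or of an
earlier discussion of their dependence on (IP).

Our argument is first order: Lemma~\ref{basic}(3) uses the fact that a
substitution cannot change the logical structure of a goal. Whether it can be
adapted to the higher-order language of \cite{LN} is left open.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{basic}]
Items 1--3 are proved by induction on the size of the derivation.

\smallskip
1. The free variables of an unfolding of $A$ in $\Delta$ are free in $\Delta$
or in $A$. So the program and goal of a premise have no free variables beyond
those of the program and goal of the conclusion, except for the eigenvariable
in v) and vi). These two rules bind it in the residue.

\smallskip
2. Apply the same last rule with $\Delta'$ in place of $\Delta$. In v) and
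vi), first choose the eigenvariable not free in $\Delta'$. In viii), an
unfolding in $\Delta$ is also an unfolding in $\Delta'$.

\smallskip
3. By the conventions of Section~\ref{Syntax}, $G$ and $G\sigma$ admit the
same readings as an atom, a constraint or a compound goal. So the last rule
used for $G\sigma$ is available for $G$. In vii), take $R\equiv G$. In
i)--iv), apply the induction hypothesis to the premises and then the same
rule; in iii) this uses
$\Delta\sigma\cup\{D\sigma\}=(\Delta\cup\{D\})\sigma$.

In v) and vi), write $G\equiv Qy\,G_1$, where $y$ is not free in $\Delta$ and
does not occur in $\sigma$, and take $y$ as the eigenvariable. The premise
then concerns $\Delta\sigma$ and $G_1\sigma$. By the induction hypothesis, the
given residue is $Qy(R_1\sigma)\equiv(Qy\,R_1)\sigma$ with
$R_1\in\Res(\Delta,G_1)$, and $Qy\,R_1\in\Res(\Delta,G)$.

In viii), $\elab(\Delta\sigma)=\elab(\Delta)\sigma$. Choosing the bound
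variables away from $\sigma$ and $A$, we see that every unfolding of $A\sigma$
in $\Delta\sigma$ is $U\sigma$ for an unfolding $U$ of $A$ in $\Delta$. Apply
the induction hypothesis to $U$, and then rule viii).

\smallskip
4. The only residue of $A'\approx A$ is $A'\approx A$ itself, because only
rules i) and vii) can be used to derive one. Follow the given derivation
upwards from its conclusion, taking the variables $\bar x$ as eigenvariables.
If it uses v) for each of them and then i), the residue has the stated form,
and $R$ is given by a subderivation. Otherwise it stops earlier with vii).
Then $G$ is a constraint and the residue is the whole goal, so we take
$R\equiv G$, which has a derivation of size $1$.
\end{proof}

\end{document}
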